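# The Probability of Multi-Robot Deadlock: A Cubic Law for Decentralized CBF Controllers in Dilute Planar Swarms

Claude

*Autonomous unpublished manuscript*

## Abstract

Decentralized controllers built from control barrier functions (CBFs) keep robots apart, but can stall them short of their goals. Grover, Liu and Sycara proved this for symmetric arrangements of two and three robots. We determine how often it happens on a random task. Consider $N\ge3$ single-integrator robots in the obstacle-free plane, with a common proportional gain $k_p$, barrier gain $\gamma$ and safety distance $D_s$. Starts and goals are drawn uniformly, subject to safety, from a region of diameter $L$. If the density $ND_s^2/L^2$ is below a small constant, the probability of deadlock is of order
$$\min\{1,(N\ell)^3\},\qquad \ell=D_s/L+4k_p/\gamma .$$
The upper and lower bounds match up to constants that depend only on the shape of the region. At fixed gains, a positive fraction of a large team deadlocks with probability exponentially close to one, even if the robots are points. At any sufficiently small fixed positive density, a positive fraction is trapped with high probability under every nominal controller that points within a fixed acute angle of the goal direction.

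## 1. Introduction

A standard way to make a team of robots safe is to pass each robot's goal-seeking control through a CBF quadratic program (CBF-QP) [1, 2]. The filter prevents collisions, but it can also bring robots to a permanent stop. Grover, Liu and Sycara [3] studied this failure, called *deadlock*. They showed that symmetric two-robot and three-robot tasks end in it, and described it as a balance of forces. They also proved that the two-robot deadlock set has measure zero, and resolved small deadlocks by rotation.

These results leave open whether deadlock is exceptional. A random task is never symmetric, but a set of measure zero can have a large basin of attraction. We therefore ask three questions.

1. How large can a team be before an ordinary task ends in deadlock?
2. Which deadlocks persist in a moving crowd, and how many robots do they hold?
3. Can perturbing the nominal controller remove them?

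Theorem 1 answers the first question up to constants, for the planar controller of [3] with equal gains, uniformly random tasks and small density. We follow the chronological division of [3].

1. **Before Deadlock** (Section 4). We bound the failure probability by $C(N\ell)^3$, over an infinite time horizon.
2. **During Deadlock** (Section 5). We find an open set of three-robot traps that no other robot can disturb. Counting them gives the matching lower bound. For large $N$ and $N\ell$, at least a constant times $\min\{N,(N\ell)^2\}$ robots deadlock with high probability.
3. **After Deadlock** (Section 6). At small fixed density, we show that a positive fraction of the team is stuck with high probability under all nominal controls that stay within a fixed acute angle of the goal direction.

Even for arbitrarily large $\gamma$, deadlock thus sets in at $N\asymp L/D_s$, although the region has room for order $(L/D_s)^2$ robots.

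**Remark 1.** Informal explanations accompany the main statements, and the proofs do not rely on them. The longer proofs are in the appendix.

## 2. Prior Work

### 2.1 Prior Work on Deadlock in Avoidance Control

Wang, Ames and Egerstedt [2] observed deadlock in decentralized CBF-QPs and proposed perturbations against it. Its geometry was analyzed in [3, 4]. Reis, Aguiar and Tabuada [5] showed that CBF-based programs can create stable undesired equilibria.

The closest work on frequency is by Jankovic and Santillo [6]. In their simulations of five double integrators, the decentralized reciprocal policy gridlocked in 4 of 100 random trials. Jankovic, Santillo and Wang [7] related such behavior to stable equilibria of two agents at an intersection. Recent deadlock-free designs, such as the centralized controller of [8] for robots in corridors, modify the QP itself. To our knowledge, no earlier result gives the order of the deadlock probability as a function of team size.

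### 2.2 Prior Work on Random Crowds

Jamming of agents with random goals has been studied for other dynamics, by simulation and approximate calculation [9, 10]. The scale $N\ell\asymp1$ is the Boltzmann–Grad scale of kinetic theory [11]. Our change of variables along a tree of encounters adapts the dynamical cluster expansion for hard spheres [12]. Here encounters take time, can last forever, and do not preserve phase volume. Our counting argument is a version of the standard particle-insertion method for Gibbs measures.

## 3. Avoidance Control with CBFs: Model and Main Result

Robot $i$ has position $p_i\in\mathbb R^2$, start $x_i=p_i(0)$, goal $g_i$ and nominal control $\hat u_i=k_p(g_i-p_i)$. As in [3], it moves by $\dot p_i=u_i$, where
$$u_i=\arg\min_u|u-\hat u_i|^2\quad\text{subject to}\quad\langle p_j-p_i,u\rangle\le\tfrac\gamma4\big(|p_j-p_i|^2-D_s^2\big)\quad(j\ne i).\tag{1}$$
There are no walls or input bounds. A task is *admissible* if its starts are pairwise more than $D_s$ apart, and so are its goals.

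**Definition 1.** Robot $i$ *deadlocks* if $u_i(t)\to0$ and $p_i(t)$ converges to a point other than $g_i$.

**Assumption 1.** The $2N$ starts and goals are drawn independently and uniformly from a bounded open set $\Omega$ of diameter $L$, and then conditioned on admissibility.

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the shape of $\Omega$ and may change from line to line.

**Theorem 1 (The Cubic Law).** *Under Assumption 1, let $N\ge3$, $k_p,\gamma>0$ and $D_s\ge0$, with $ND_s^2\le cL^2$. Put $\ell=D_s/L+4k_p/\gamma$.*

*(i) We have*
$$c\min\{1,(N\ell)^3\}\le\mathbb P(\text{some robot deadlocks})\le\mathbb P(p_i\not\to g_i\text{ for some }i)\le C(N\ell)^3 .$$

*(ii) Let $N_*=\min\{N,(N\ell)^2\}$. With probability at least $1-e^{1-cN_*}$, at least $cN_*$ robots deadlock.*

**Intuition:** The number $\ell$ is the interaction range relative to $L$. Two given robots meet with probability about $\ell$, and a given third robot joins them with probability about $\ell^2$. Two robots slide past each other, whereas three can lock.

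From now on we measure length in units of $L$ and time in units of $1/k_p$. Put $D=D_s/L$ and $\lambda=4k_p/\gamma$, so that $\ell=D+\lambda$. Let $v_i=g_i-x_i$. Write $p_{ij}=p_j-p_i$, and likewise $x_{ij},g_{ij},v_{ij},\hat u_{ij}$. Set $r_{ij}=|p_{ij}|$, $n_{ij}=p_{ij}/r_{ij}$ and $h_{ij}=r_{ij}^2-D^2$. The constraints become
$$\langle n_{ij},u_i\rangle\le\phi(r_{ij}),\qquad\phi(r)=\frac{r^2-D^2}{\lambda r},\qquad\frac1\lambda\le\phi'\le\frac2\lambda\ \text{ on }(D,\infty).$$

**Lemma 1.** *An admissible task has a unique trajectory on $[0,\infty)$, with the following properties.*

*(a) $h_{ij}(t)\ge e^{-4(t-t_0)/\lambda}h_{ij}(t_0)$ for $t\ge t_0$.*

*(b) $\langle\hat u_i,u_i\rangle\ge|u_i|^2$.*

*(c) $|\hat u_i|$ is nonincreasing, and $|u_i|\le|\hat u_i|\le1$.*

*(d) Deleting constraints with $r_{ij}\ge\ell$ does not change $u_i$.*

*Properties (a) and (b) hold for arbitrary nominal controls.*

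*Proof.* While all $h_{ij}>0$, the origin is interior to the feasible set, so $u_i$ is continuous in the state. Two simultaneously active constraints of robot $i$ have independent normals. Indeed, equal normals would make two robots coincide, and opposite normals would make two positive values of $\phi$ sum to zero.

Locally, $u_i$ is therefore selected from finitely many smooth maps: $\hat u_i$, its projection onto a constraint line, or the intersection of two such lines. A continuous selection of finitely many Lipschitz maps on a convex set is Lipschitz, with the largest of their constants [13]. This gives local existence and uniqueness.

Adding the two constraints of a pair gives $\dot h_{ij}\ge-4h_{ij}/\lambda$, hence (a). Property (b) is the projection inequality tested at the feasible point $0$. It implies (c), since $\dot{\hat u}_i=-u_i$. These bounds give global existence. For (d), the solution of the reduced QP has norm at most $1\le\phi(\ell)$. ∎

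## 4. Before Deadlock

This section proves the upper bound in Theorem 1. We may assume that $N\ell$ is below a small constant.

### 4.1 Encounters of Two Robots

An *encounter* of robots $a,b$ is a connected component of $\{t:r_{ab}(t)\le\ell\}$. Its *impact angle* $\beta\in(-\pi,\pi]$ is the signed angle from $-\hat u_{ab}$ to $p_{ab}$ at its start. Its *weight* is
$$\kappa(\beta)=1+\log\frac2{1-\cos\beta}.$$
Write $\chi_a=u_a-\hat u_a$ for the correction made by the filter. A robot in no encounter is *free*, and has $\chi_a=0$.

**Lemma 2.** *Consider an encounter with $\beta\neq0$ that no third robot affects. For every $t$,*
$$\int e^{-(t-t')}|\chi_a(t')|\,dt'\le\ell\kappa(\beta),$$
*where the integral covers the part of the encounter before $t$. If the encounter never ends, both robots converge to their goals.*

**Intuition:** The collinear deadlock of [3] is the case $\beta=0$. A near miss of it costs only a logarithm.

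*Proof.* See Appendix A.1.

### 4.2 Clusters of Encounters

List encounters by starting time, breaking ties by a fixed order on pairs. The *clusters* are the components of the graph of encounters listed so far. A new encounter is a *merger* if it joins two clusters, and a *closure* otherwise. The mergers of a cluster form a spanning tree. An encounter is *crowded* if, when it starts, one of its robots is still in an earlier-listed encounter.

An uncrowded merger $\alpha=ab$ that starts at time $t_\alpha$ receives the coordinate
$$s_\alpha=\frac{|\hat u_a(t_\alpha)|+|\hat u_b(t_\alpha)|}{|v_a|+|v_b|}\ \text{ if }t_\alpha>0,\qquad s_\alpha=1+r_{ab}(0)\ \text{ if }t_\alpha=0.\tag{2}$$
Thus $s_\alpha\in[0,2]$. The *depth* of a number $\tau\ge0$ is
$$d(\tau)=\max\big\{1,\ \lfloor\min(\log(1/\tau),\log(\tau/\ell))\rfloor\big\},\qquad d(0)=1.$$

**Definition 2.** An encounter is *harmless* if it is uncrowded and is one of the following.

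- It is a merger of two clusters that do not both contain a closure.
- It is the first closure of its cluster, its robots $i,k$ are joined by tree edges $ij$ and $jk$, and $|\beta|\ge e^{-d}$ for $d=d(|s_{ij}-s_{jk}|)$.

The first encounter that is not harmless is *critical*.

The distance between two free robots is a convex function of $e^{-t}$. Hence a pair that has separated cannot meet again until one of its robots has had another encounter. In particular, the list is finite and well defined up to and including the critical encounter.

**Lemma 3.** *Fix distinct $v_1,\dots,v_m$ in the unit disk and a tree on $\{1,\dots,m\}$. Let $E$ be the set of $(x_{12},\dots,x_{1m})$ for which these robots, run alone, become one cluster through uncrowded mergers along this tree, with no critical encounter before the last merger. For every Borel set $B$,*
$$\big|\{x\in E:(s_\alpha,\beta_\alpha)_\alpha\in B\}\big|\le(2\ell)^{m-1}|B|.$$

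**Intuition:** For upper bounds, each merger costs a factor of order $\ell$, and its two coordinates act as fresh uniform variables.

*Proof.* See Appendix A.2.

**Lemma 4.** *A critical encounter occurs with probability at most $C(N\ell)^3$.*

**Intuition:** Declaring every closure critical would lose a factor $\log(1/\ell)$. The loss comes from three robots that meet pairwise at three separate times. Definition 2 lets almost all such triangles pass.

*Proof.* See Appendices A.3 and A.4.

*Proof of the upper bound in Theorem 1.* Suppose that no encounter is critical. Then there are finitely many encounters, and no robot is ever in two at once. Almost surely all impact angles are nonzero, by Lemma 3 for mergers and by definition for closures. Each robot is eventually free or in a never-ending encounter covered by Lemma 2. Either way it converges to its goal. Lemma 4 finishes the proof. ∎

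**Takeaway:** When $N\ell$ is small, pairwise conflicts may be numerous, but with high probability all of them resolve.

## 5. During Deadlock

Translate $\Omega$ so that it contains a disk $B(0,3V)$, and fix unit vectors $\mathbf e_1,\mathbf e_2,\mathbf e_3$ at mutual angles $2\pi/3$. Robots $1,2,3$ are *$\eta$-aligned* if $|n_{ij}-(\mathbf e_i-\mathbf e_j)/\sqrt3|\le\eta$ for all pairs. They are *$\eta$-inward* if $|\hat u_i-V\mathbf e_i|\le\eta V$ for all $i$.

There is an absolute $\eta_0\in(0,1/2)$ such that an $\eta_0$-aligned, $\eta_0$-inward triple, taken alone, satisfies
$$\langle u_i,n_{ij}\rangle\ge\min\{\phi(r_{ij}),V/3\}.\tag{3}$$
This is clear if the constraint for $j$ is active. Otherwise $u_i=\hat u_i-\mu n_{ik}$ with $0\le\mu\le\langle\hat u_i,n_{ik}\rangle$. Then $\langle u_i,n_{ij}\rangle\ge(\sqrt3/4-O(\eta_0))V\ge V/3$.

Define $r_*$ by $\phi(r_*)=V/3$, so that $V\ell/6\le r_*\le\ell$. By (3), all six constraints are active when all three sides are at most $r_*$.

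### 5.1 Characteristics of the Three-Robot Trap

**Theorem 2 (The Trap Cannot Be Broken).** *There is $\eta_1>0$ with the following property. Suppose that, at time $t_0$:*

- *robots $1,2,3$ are $\eta_1$-aligned and $\eta_0/2$-inward;*
- *their longest side $\bar r$ satisfies $\bar r<r_*$ and $\bar r\le\eta_0V/4$;*
- *every other robot is at least $3\bar r$ from each of them.*

*Then all three deadlock. This holds whatever nominal controls the other robots pass to (1). It also holds if the triple's nominal controls are perturbed from then on by at most $\eta_0V/4$.*

**Intuition:** The triangle closes at the fastest rate the barrier permits, so no outsider can catch up with it.

*Proof.* Consider a time interval starting at $t_0$ on which the six constraints are active and the triple is $\eta_0$-aligned. With $z=e^{-4(t-t_0)/\lambda}$, the sides obey
$$r_{ij}^2(t)=D^2+zh_{ij}(t_0).\tag{4}$$

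*Rotation.* Use coordinates with $p_1=0$, $p_2=(r,0)$ and $p_3=(\xi,H)$. Solving the active constraints gives the second components of $u_1$ and $u_2$ as
$$\frac{h_{13}-\xi h_{12}/r}{\lambda H},\qquad\frac{h_{23}+(\xi-r)h_{12}/r}{\lambda H}.$$
Since $h_{13}-h_{23}=r(2\xi-r)$, side $12$ has angular velocity
$$\omega=-\frac{D^2(h_{13}-h_{23})}{\lambda r^3H}.$$
Here $|H|\ge cr$ and $|h_{13}-h_{23}|\le C\eta_1z\,r_{12}^2(t_0)$. If $D=0$ there is no rotation. Otherwise
$$\int|\omega|\,dt\le C\eta_1r_{12}^2(t_0)\int_0^1\frac{D^2\,dz}{(D^2+zh_{12}(t_0))^2}=C\eta_1.$$
The same bound holds for each side. For small $\eta_1$, the triple stays $\eta_0/2$-aligned.

*Travel.* The two active constraints give $|u_i|\le2\phi(\bar r)=-\dot{\bar r}$. At any finite time, each robot has therefore traveled less than $\bar r(t_0)$. So the triple stays strictly $\eta_0$-inward, even with the perturbation.

*Outsiders.* Let $\bar h=\bar r^2-D^2$. An outsider $j$ has $h_{ij}\ge9\bar h$ at $t_0$. By Lemma 1(a) and (4), this inequality persists. Therefore
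$$\phi(r_{ij})\ge\frac{9\bar h}{\lambda\sqrt{D^2+9\bar h}}\ge3\phi(\bar r)>|u_i|.$$

All these conditions hold with room to spare, both at $t_0$ and at any finite endpoint of the interval. Slightly later, outsiders are still irrelevant, and (3) keeps the six constraints active. The interval thus extends to $[t_0,\infty)$. The three paths have finite length, $u_i\to0$, and $|g_i-p_i|\ge V/2$ throughout. ∎

### 5.2 Formation and Counting of Traps

**Lemma 5.** *There is $C_0$ such that the following holds for all sufficiently small $\eta>0$ and all $\ell\le\eta$. Suppose that three robots, run alone, satisfy*
$$|p_{1i}-\ell(\mathbf e_1-\mathbf e_i)|\le\eta\ell,\qquad|\hat u_i-V\mathbf e_i|\le\eta\qquad(i=1,2,3)$$
*at time $t_0$. Then they satisfy the hypotheses of Theorem 2 at some time in $[t_0,t_0+C_0\ell]$.*

**Intuition:** A roughly symmetric approach suffices. The tolerance does not shrink as $\gamma\to\infty$.

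*Proof.* See Appendix A.5.

A *pattern* consists of an integer $q\ge2$, a radius $a\ge D$, a time $T\ge0$, and a set $\mathcal S\subset\Omega^{2q}$ of admissible $q$-robot tasks, subject to four conditions.

- The set $\mathcal S$ is defined by $x_1\in B(0,V)$ and a condition on $(x_{12},\dots,x_{1q},v_1,\dots,v_q)$.
- No nontrivial relabeling of a task in $\mathcal S$ lies in $\mathcal S$.
- When a task in $\mathcal S$ is run alone, any two of its robots come within distance $a$ at some time in $[0,T]$.
- Either $T=0$ or $a\ge\ell$.

A *seed* is an ordered $q$-tuple of robots with data in $\mathcal S$, from which every other robot stays more than $a$ away during $[0,T]$. A seed moves as if alone until $T$, and distinct seeds are disjoint. Put $\pi_0=|\mathcal S|/|\Omega|^{2q}$ and $\mu=N^q\pi_0/2$.

**Lemma 6.** *There is $c_q>0$, depending only on $q$ and $\Omega$, such that if $Na(a+T)\le c_q$, then the number $X$ of seeds satisfies*
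$$\mathbb P(X\le j)\le e^{-j}\quad\text{for integers }0\le j\le\min\{\mu/6,N/q\}.$$
*If also $N\ge q$, then $\mathbb P(X\ge1)\ge c_q\min\{1,\mu\}$.*

**Intuition:** However the crowd moves, it sweeps little area by time $T$. There is always room to insert one more seed.

*Proof.* See Appendix A.6.

*Proof of the remaining claims of Theorem 1.* Take $q=3$. Fix a small $\eta<V/4$, and then a much smaller $c_1>0$.

**Short range: $N\ell^2\le c_1^2$.** Put $T_0=c_1\min\{1,1/(N\ell)\}$, so that $\ell\le T_0$. Take $a=3\ell$ and $T=T_0+C_0\ell$. Require $|v_i-V\mathbf e_i|\le\eta/2$ for all $i$. Also require, for some $t\in\{0,\ell,2\ell,\dots\}\cap[0,T_0]$, that
$$|x_{1i}+(1-e^{-t})v_{1i}-\ell(\mathbf e_1-\mathbf e_i)|\le\eta\ell\qquad(i=2,3).$$
These tasks are admissible and lie in $B(0,3V)$. Run alone, the robots approach one another freely until time $t$, when Lemma 5 applies. So this is a pattern, and by Theorem 2 every seed deadlocks.

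Different values of $t$ give disjoint sets, since $|e^{-t}-e^{-t'}|\,|v_{12}|\ge V\ell/2>2\eta\ell$. Each set has measure at least $c\ell^4$. Hence
$$\mu\ge cN^3\ell^3T_0\ge c\min\{(N\ell)^3,(N\ell)^2\}.$$
Also $Na(a+T)\le Cc_1$, with $C$ independent of $c_1$, so Lemma 6 applies.

**Long range: $N\ell^2>c_1^2$.** Put $\ell_0=c_2N^{-1/2}$, with $c_2$ much smaller than $c_1$. The density hypothesis lets us assume $D\le\ell_0$. Take $a=6\ell_0$ and $T=0$, and require
$$|v_i-V\mathbf e_i|\le\eta,\qquad|x_{1i}-\ell_0(\mathbf e_1-\mathbf e_i)|\le\eta\ell_0.$$
The sides lie between $\ell_0$ and $2\ell_0<\min\{r_*,\eta_0V/4\}$. Every seed therefore satisfies Theorem 2 at time $0$. Lemma 6 applies, with $\mu\ge cN^3\ell_0^4\ge cN$.

In both cases, Lemma 6 gives the lower bound in (i). If $N\ell\ge1$, then $\mu\ge cN_*$, and Lemma 6 gives (ii). If $N\ell<1$, part (ii) is vacuous. ∎

**Takeaway:** The three-robot deadlock of [3] needs no exact symmetry. At fixed gains, $\ell\ge4k_p/\gamma$ stays positive however small the robots are. A positive fraction of a large team then deadlocks with high probability.

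## 6. After Deadlock: Limits of Perturbation

One response to deadlock is to keep the filter and alter the nominal controls. Call nominal controls *$\theta$-directed* if, at all times, each $\hat u_i$ is zero or makes an angle at most $\theta$ with $g_i-p_i$. They may be random, depend on history, or be chosen centrally. This class allows waiting, speed scaling and steering by at most $\theta$. Trajectories are taken to be absolutely continuous and to satisfy (1) almost everywhere.

**Theorem 3 (Acute Deflections Do Not Suffice).** *Under Assumption 1, for every $\theta<\pi/2$ there is $\rho_0>0$ such that the following holds for $0<\rho\le\rho_0$, with $c=c(\Omega,\theta,\rho)>0$. Let $ND_s^2=\rho L^2$. With probability at least $1-e^{1-cN}$, there is a set of at least $cN$ robots that stay within $D_s$ of their starts, and bounded away from their goals, forever. The same set works for every $\gamma>0$ and all $\theta$-directed nominal controls.*

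**Intuition:** In a tight ring of many robots, each robot's two neighbors block almost a half-plane. Every permitted motion shortens the ring, which has almost no length to spare.

*Proof.* See Appendix A.7.

**Takeaway:** A scheme that retains (1) and succeeds on such tasks at all small densities must allow deflections approaching or exceeding a right angle. The rotation maneuver of [3] begins at exactly a right angle in the symmetric deadlocks.

## 7. Conclusions

For dilute planar teams with equal gains and uniformly random tasks, the decentralized CBF-QP deadlocks with probability of order $\min\{1,(N\ell)^3\}$. In this setting, keeping the failure probability below a small $\varepsilon$ is equivalent, up to constants, to the two conditions
$$L\gtrsim ND_s\,\varepsilon^{-1/3},\qquad\gamma\gtrsim Nk_p\,\varepsilon^{-1/3}.$$
Both the diameter of the workspace and the ratio $\gamma/k_p$ must grow linearly with the team.

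We have not optimized the constants, and the fraction in Theorem 3 is very small. We do not know whether the count in Theorem 1(ii) is optimal for small $N\ell^2$, or whether the deadlocked fraction tends to one at fixed gains. Unequal gains, double integrators and three dimensions are not covered.

## Appendix

### A.1 Proof of Lemma 2

Write $r=r_{ab}$ and $n=n_{ab}$. During the encounter, $\chi_a=-f_an$ and $\chi_b=f_bn$, where
$$f_a=(\langle\hat u_a,n\rangle-\phi(r))_+,\qquad f_b=(-\langle\hat u_b,n\rangle-\phi(r))_+.\tag{5}$$
With $f=f_a+f_b$, we have $\dot p_{ab}=g_{ab}-p_{ab}+fn$. Let $\vartheta$ be the angle between $p_{ab}$ and $g_{ab}$. Since $g_{ab}=p_{ab}+\hat u_{ab}$, initially $\vartheta\le\pi-|\beta|$. The radial and angular equations are
$$\dot r=|g_{ab}|\cos\vartheta-r+f,\qquad r\frac d{dt}\log(1+\cos\vartheta)=|g_{ab}|(1-\cos\vartheta)\ge0.$$
They imply
$$f\le(\dot r+r)+\ell\frac d{dt}\log(1+\cos\vartheta).$$
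Against the weight $e^{-(t-t')}$, the first term integrates to at most $\ell$. The second integrates to at most $\ell(\kappa(\beta)-1)$.

If the encounter never ends, the angular equation gives $\vartheta\to0$. The radial equation then gives $\liminf r\ge|g_{ab}|>D$. So eventually $\phi(r)\ge\phi_0>0$, and $|u_a|\ge\min\{|\hat u_a|,\phi_0\}$. Lemma 1(b) gives $\frac d{dt}|\hat u_a|^2\le-2|u_a|^2$, so $\hat u_a\to0$. The same holds for $b$. ∎

### A.2 Proof of Lemma 3

First fix the order of the mergers and use induction on $m$. Remove the last merger $\alpha=ab$, leaving two clusters. Translating the starts and goals of a cluster translates its isolated motion. It leaves its nominal controls and its coordinates unchanged.

Fix the internal data of both clusters, and let $\xi$ be the translation of the cluster of $b$ from a reference position, marked by a superscript $0$. A merger at time $t>0$ requires
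$$\xi=p_a(t)-p_b^0(t)+\ell n,\qquad|n|=1,$$
with both robots free just before $t$. The area element is at most $\ell|\hat u_{ab}|\,dt\,d\beta$.

Let $s(t)$ be the ratio in (2), viewed as a function of time. It is nonincreasing by Lemma 1(c). When both robots are free,
$$|\hat u_{ab}|\le|\hat u_a|+|\hat u_b|=(|v_a|+|v_b|)|\dot s|\le2|\dot s|.$$
So the area element is at most $2\ell\,ds\,d\beta$. For a merger at time $0$, it is $r\,dr\,d\beta\le\ell\,ds\,d\beta$. The area formula, Fubini's theorem and induction give the claimed bound for each fixed order.

It remains to see that different orders have disjoint images in coordinate space. The coordinates determine the mergers at time $0$, which are those with $s_\alpha>1$, and their relative positions. Run the resulting clusters alone. Each remaining edge $\alpha$ occurs when its function $s(t)$ first reaches $s_\alpha$, because that function is nonincreasing and strictly decreases just before the merger. The angle $\beta_\alpha$ then fixes the relative position of the two clusters. Continuing in this way reconstructs the point of $E$, and hence the order. Apply the bound for each order to the part of $B$ in its image, and sum. ∎

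### A.3 Stability of a Single Encounter

**Lemma 7.** *There is an absolute $C_1$ with the following property. Let $|W_a|,|W_b|\le1$ and $w=|W_b-W_a|>0$. Consider an encounter unaffected by other robots that starts at distance $\ell$, with impact angle $\beta\ne0$ and $|\hat u_a-W_a|,|\hat u_b-W_b|\le\epsilon$. Suppose that*
$$\Gamma:=(\epsilon+\ell)\exp\big(C_1\kappa(\beta)/\sqrt w\big)\le1.$$
*Then the initial $p_{ab}$, and the integrals of $\chi_a$ and $\chi_b$ over the encounter, are within $\ell\Gamma$ of vectors that depend only on $W_a,W_b,\beta,D,\lambda$.*

*Proof.* Start the clock at $0$ and write $\kappa=\kappa(\beta)$. Compare with the pair that has constant nominal controls $W_a,W_b$ and starts at distance $\ell$ with impact angle $\beta$. Mark its quantities by a superscript $0$.

The function $G=r^0+\langle p^0_{ab},W_b-W_a\rangle/w$ satisfies
$$G(0)=\ell(1-\cos\beta),\qquad G\le2r^0,\qquad\frac d{dt}\log G=\frac{w+f^0}{r^0}.$$
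Hence $r^0$ first reaches $2\ell$ at a time $T$ with
$$\int_0^T\frac{dt}{r^0}\le\frac\kappa w,\qquad T\le\frac{2\ell\kappa}w.$$

Run the true pair alone on $[0,T]$. Its nominal controls stay within $\epsilon'=\epsilon+T$ of $W_a,W_b$. Put $\delta=|n-n^0|$ and $\zeta=|r-r^0|/r^0$, so that $\delta(0)\le C\epsilon/w$ and $\zeta(0)=0$. While $\zeta\le1/4$, the equation $\dot n=(I-nn^T)\hat u_{ab}/r$ gives
$$\dot\delta\le C(\epsilon'+w\delta+w\zeta)/r^0.$$
Next, $\dot r=\langle\hat u_{ab},n\rangle+f_a+f_b$, and both expressions in (5) are nonincreasing in $r$. Therefore
$$\frac d{dt}|r-r^0|+|f_a-f_a^0|+|f_b-f_b^0|\le C(\epsilon'+\delta).\tag{6}$$
Since $\dot r^0\ge-w$ and $w\le2$, the quantity $\Psi=\delta+\sqrt w\,\zeta$ obeys $\dot\Psi\le C(\epsilon'+\sqrt w\,\Psi)/r^0$. Gronwall's inequality yields
$$\Psi\le C\epsilon'\kappa w^{-1}e^{C\kappa/\sqrt w}.$$
For large $C_1$, this keeps $\zeta<1/4$ on $[0,T]$. In particular, the true encounter ends before $T$, and the pair is free afterwards. Integrating (6) and using $f_a^0\le1$ gives
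$$\int_0^T|\chi_a-\chi_a^0|\,dt\le CT(\epsilon'+\max\delta)\le\ell\Gamma.$$
The same holds for $b$. The initial relative positions differ by $\ell\delta(0)\le\ell\Gamma$. ∎

### A.4 Proof of Lemma 4

**Reduction.** Independent uniform data are admissible with probability at least $1-CN^2D^2\ge1/2$. So we may estimate probabilities before conditioning.

Let the critical encounter start at $t_*$. Let $S$ be the union of the clusters of its two robots, and let $m=|S|$. Then $m\ge3$, and the robots of $S$ move as if alone until $t_*$. Their mergers, including the critical encounter if it is one, form a tree on $S$. We show that each choice of $S$ and tree contributes at most $(C\ell)^m$. There are $\binom Nm m^{m-2}\le(eN)^m$ choices, so summing over $m\ge3$ proves the lemma.

Put $K=\sum\kappa(\beta_\alpha)$, summed over the uncrowded mergers in $S$, and put $R=\ell K$. Note that $m\le3K$. For independent uniform angles, each fixed moment of $K$ is at most polynomial in $m$.

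Let $\mathbb Q$ be the law under which the $v_a$ are uniform in the unit disk and the $s_\alpha$ are uniform in $[0,2]$, all independently. Call a set of $(v,s)$ *small* if its $\mathbb Q$-measure is at most $CK^C\ell$. Outside Case 1 below, all tree edges are uncrowded. By Lemma 3 it then suffices to show, for fixed angles $\beta_\alpha$, that $(v,s)$ lies in a small set. Choosing a bounded number of distinguished robots costs only a power of $m$.

**Approximate straight lines.** Write $\sigma=e^{-t}$, with subscripts matching those of $t$. Let $R'$ be $R$ plus $\ell$ times the total weight of the harmless closures in $S$. There are at most two of these, and one of depth $d$ has weight at most $Cd\le C\log(1/\ell)$.

Since $\dot{\hat u}_a=-\hat u_a-\chi_a$, Lemma 2 gives $|\hat u_a(t)-\sigma v_a|\le R'$ for $t\le t_*$. Consequently,
$$|g_{ab}-\sigma v_{ab}|\le3R'\ \text{ whenever }r_{ab}\le\ell,\qquad|s_\alpha-\sigma_\alpha|(|v_a|+|v_b|)\le2R'\tag{7}$$
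for each uncrowded merger $\alpha=ab$.

Suppose that a closure $ab$ starts at $\sigma$, and let $a=a_0,\dots,a_q=b$ be the tree path. Summing (7) around the cycle gives
$$\Big|\sum_{z=1}^qs_{a_{z-1}a_z}v_{a_{z-1}a_z}-\sigma v_{ab}\Big|\le8qR'.\tag{8}$$

If a pair $ab$ meets for the second time at $t_*$, one of its robots started another encounter $\alpha$ in between. Writing $\sigma_{ab}$ for the start of the first meeting, (7) gives
$$|\sigma_{ab}-\sigma_\alpha|\le6R'/|v_{ab}|.\tag{9}$$
Up to and including the start of a cluster's first closure, all these bounds hold with $R$ in place of $R'$.

**Triangles.** A *triangle* is a cluster's first closure $ik$ together with a tree path $ij,jk$. Index the encounters $ij,jk,ik$ by $1,2,3$, naming the robots so that this is their order. Put $\tau=|s_1-s_2|$ and $d=d(\tau)$. Let $\nu$ be a unit normal to $v_{ik}$, and let $A=\langle v_{ij},\nu\rangle$. Then (8) gives
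$$|(s_1-s_2)v_{ij}+(s_2-\sigma_3)v_{ik}|\le16R,\tag{10}$$
and hence
$$\tau|A|\le16R.\tag{11}$$
Given all variables except $v_j$, the variable $A$ has bounded density. So, given $\tau$, the probability of (11) is at most $CR/\tau$. For $d\ge2$, the values of $\tau$ of depth $d$ lie in two intervals of the form $[\tau_0,e\tau_0]$. Depth $1$ requires $\tau\le e^2\ell$ or $\tau\ge e^{-2}$. Thus (11) has $\mathbb Q$-measure at most $CR$ at each depth, and at most $CR\log(1/\ell)$ in total.

The critical encounter falls into one of five cases.

**Case 1: a crowded merger.** Say $b$ meets $b'$, from another cluster, while still in an encounter with $a$. By (7), $\sigma_*$ lies in an interval of length $6R'/|v_{ab}|$ determined by the data of $a,b$. Applying (7) to $bb'$ confines $g_{b'}$, and so the translation of its cluster, to a set of area at most $CR'^2/|v_{ab}|$.

Apply Lemma 3 to the two clusters separately. They have $m-2$ edges in total, so we need the $\mathbb Q$-mean of this area to be at most $CK^C\ell^2$. If neither cluster contains a triangle, then $R'=R$, and $1/|v_{ab}|$ is integrable. Otherwise $R'\le CR\log(1/\ell)$ and (11) holds for some triple. Since $|v_{ab}|^{-3/2}$ is integrable, Hölder's inequality supplies the extra factor $C(R\log(1/\ell))^{1/3}$. This absorbs the logarithms.

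**Case 2: an uncrowded merger of two clusters that both contain a closure.** Now (11) holds for two disjoint triples. These events are independent under $\mathbb Q$, so their intersection has measure at most $(CR\log(1/\ell))^2$. This is small.

**Case 3: a first closure with $q\ne2$.** If $q=1$, the encounter $\alpha$ in (9) is a tree edge, which we may take to contain $b$. By (7) and (9),
$$|s_{ab}-s_\alpha|\le6R/|v_{ab}|+4R/|v_b|.$$
This has measure at most $CR$.

If $q\ge3$, project (8) onto the normal to $v_{ab}$. The coefficients of $v_{a_1}$ and $v_{a_2}$ are $\delta_1=s_{a_0a_1}-s_{a_1a_2}$ and $\delta_2=s_{a_1a_2}-s_{a_2a_3}$. Given $s$, the probability is at most $CmR/\max\{|\delta_1|,|\delta_2|\}$. Its integral over $s$ is at most $CmR$, which is small.

**Regular triangles.** In the two remaining cases, $S$ contains a triangle. Fix a large absolute constant $d_0$. Call the triangle *regular* if:

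- (R1) $d\ge d_0+K^{10}$;
- (R2) $s_1\le1$, and $s_1|y|\ge d^{-3/2}$ for each $y\in\{v_i,v_j,v_k,v_{ij},v_{jk},v_{ik}\}$;
- (R3) $|s_\alpha-s_1|\ge e^{-d/2}$ for every tree edge $\alpha$ other than $ij,jk$.

Irregular triangles form a small set. Indeed, failure of (R1) contributes at most $CR(d_0+K^{10})$.

For (R2), fix $s_1,s_2$ and $\delta\le2$. The probability that (11) holds and $|y|\le\delta$ is at most $C\delta R/\tau$. If $y$ involves $v_j$, this is the area bound for a strip intersected with a disk. Otherwise the two probabilities multiply. Take $\delta=\min\{2,d^{-3/2}/s_1\}$ and integrate. The contribution at depth $d\ge2$ is at most $CRd^{-3/2}\log d$. The possibility $1<s_1\le1+\ell$ adds at most $CR\ell\le CRe^{-2d}$.

Failure of (R3) contributes at most $CRme^{-d/2}$ at depth $d$. These last three bounds are summable in $d$.

So assume that the triangle is regular. Then $R\le\ell d^{1/10}$ and $\ell e^d\le\tau\le e^{-d}$. By (7) and (R2), both $|s_1-\sigma_1|$ and $|s_2-\sigma_2|$ are at most $\ell d^C$. Thus $s_1-s_2=\tau$, and (10) gives
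$$\sigma_1-\sigma_2,\ \ \sigma_2-\sigma_3\ \in\ [\tau d^{-C},\tau d^C].\tag{12}$$
It follows that
$$t_3-t_1\le e^{-d}d^C,\qquad|\hat u_a-s_1v_a|\le e^{-d}d^C\ \text{ on }[t_1,t_3]\quad(a=i,j,k).\tag{13}$$

**Case 4: the critical encounter closes the triangle.** Any other earlier-listed encounter of $i,j,k$ starting in $[t_1,t_3]$ would be a tree edge with $|s_\alpha-s_1|\le e^{-d}d^C$. This is excluded by (R3). Encounter $1$ ends before $t_2$, because encounter $2$ is uncrowded. Encounter $2$ ends before $t_3$, since otherwise $(\sigma_2-\sigma_3)|v_{jk}|\le6R$, contrary to (12). So encounter $3$ is uncrowded. Being critical, it has $|\beta_3|<e^{-d}$.

Start from the identity
$$p_{ik}(t_3)=p_{ij}(t_1)+p_{jk}(t_2)+\int_{t_1}^{t_2}u_j+\int_{t_2}^{t_3}u_k-\int_{t_1}^{t_3}u_i.$$
Substituting $u_a=\sigma v_a+\chi_a+O(R)$ gives
$$p_{ik}(t_3)=(\sigma_1-\sigma_2)v_{ij}+(\sigma_2-\sigma_3)v_{ik}+F+O(\ell e^{-d}d^C),\tag{14}$$
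where
$$F=p_{ij}(t_1)+p_{jk}(t_2)+\int_{\text{enc. }1}(\chi_j-\chi_i)+\int_{\text{enc. }2}\chi_k.$$

Apply Lemma 7 to encounters $1$ and $2$, with $W_a=s_1v_a$. Both start at distance $\ell$, since $s_1\le1$ means $t_1>0$. By (R1) and (R2), $\kappa/\sqrt w\le d^{17/20}$. With (13), this gives $\Gamma\le e^{-2d/3}$. So $F=F^0+O(\ell e^{-2d/3})$, where $F^0$ depends on $s_1,v_i,v_j,v_k,\beta_1,\beta_2$ but not on $s_2$.

By (13), (R2) and $|\beta_3|<e^{-d}$, we have $|\langle p_{ik}(t_3),\nu\rangle|\le\ell e^{-d}d^C$. By (11), also $|\sigma_1-\sigma_2-\tau||A|\le\ell e^{-d}d^C$. Projecting (14) onto $\nu$ therefore yields
$$|\tau A+\langle F^0,\nu\rangle|\le\ell e^{-d/2}.\tag{15}$$

Fix one of the intervals $[\tau_0,e\tau_0]$ of depth $d$. The part with $|A|\le\ell e^{-d/4}/\tau_0$ has measure at most $C\ell e^{-d/4}$. On the rest, (15) confines $s_2$ to an interval of length $2\tau_0e^{-d/4}$, given the other variables. Moreover, (11) requires $|A|\le16R/\tau_0$, which has probability at most $CR/\tau_0$. The total is at most $CRe^{-d/4}$, and the sum over $d$ is small.

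**Case 5: a second closure $ab$.** The triangle is now harmless, so $R'\le Cd\ell\le C\ell\log(1/\ell)$. Condition on $Y=(v_i,v_j,v_k,s_1,s_2)$. Since (11) has measure at most $CR\log(1/\ell)$, it suffices to bound the conditional probability by $Cm^C\ell^{1/4}$.

Outside conditional probability $Cm^4\ell^{1/4}$, the following two properties hold.

- All the vectors $v_z$, $z\in S$, and all their pairwise differences have length at least $\ell^{1/4}$.
- For any two distinct pairs not both inside $\{i,j,k\}$, the cross product of their differences has modulus at least $\ell^{1/2}$.

Inside the triangle, the first property follows from (R2). Otherwise it fails with probability at most $C\ell^{1/2}$ per vector. For the second, pick a robot $z\notin\{i,j,k\}$ in one of the pairs. The cross product is affine in $v_z$, and its gradient has the length of a difference not involving $z$. So it fails with probability at most $C\ell^{1/4}$.

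Suppose that $a,b$ have not met before. Their tree path has at least two edges, and contains an edge $\alpha$ outside the triangle. Taking the cross product of (8) with $v_{ab}$ confines $s_\alpha$ to an interval of length $CmR'\ell^{-1/2}$.

Suppose instead that they have met. Then (9) applies. By (12), the two encounters in (9) cannot both belong to the triangle. So one of them is a tree edge outside it. The value of $\sigma$ at the other is determined by the remaining coordinates up to $CR'\ell^{-1/4}$, through (7) or (10). The coordinate $s$ of the outside edge is therefore confined to an interval of length $CR'\ell^{-1/4}$.

Both bounds suffice. This completes the five cases. ∎

### A.5 Proof of Lemma 5

Compare with the equilateral motion that starts at $p_1(t_0)+\ell(\mathbf e_1-\mathbf e_i)$ and has constant nominal controls $V\mathbf e_i$. Its side $\tilde r$ starts at $\sqrt3\ell$ and obeys
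$$\dot{\tilde r}=-2\min\{\phi(\tilde r),\sqrt3V/2\}.$$
Define $t_1<t_2$ by $\phi(\tilde r(t_1))=\sqrt3V/2$ and $\tilde r(t_2)=r_*$. The bounds on $\phi'$ give $t_2-t_1\le\lambda$ and $t_2-t_0\le C\ell$.

Over a time of order $\ell\le\eta$, the true nominal controls stay within $C\eta$ of $V\mathbf e_i$. Let $\Delta$ be the largest distance between corresponding robots of the two motions. Since $\tilde r\ge V\ell/6$ up to $t_2$, a bound $\Delta\le C\eta\ell$ implies $C\eta$-alignment.

**Phase 1: up to $t_1$.** While the true controls equal the nominal ones, $\Delta\le C\eta\ell$ and $\langle\hat u_i,n_{ij}\rangle\le\sqrt3V/2+C\eta$. The constraints are therefore slack as long as $r_{ij}>\tilde r(t_1)+C\eta\lambda$. This holds until time $t_1-C\eta\ell$. Speeds are at most $1$, so $\Delta(t_1)\le C\eta\ell$.

**Phase 2: from $t_1$ to $t_2$.** Replacing $\phi$ by $\min\{\phi,1\}$ does not change the QP solution. For aligned triples, that solution is uniformly Lipschitz in the nominal control, the two normals and the two truncated bounds, by the selection argument of Lemma 1. The normals of the two motions differ by at most $C\Delta/\ell$, and their bounds by at most $C\Delta/\lambda$. Hence $\dot\Delta\le C(\eta+\Delta/\lambda)$. Since $t_2-t_1\le\lambda$, Gronwall's inequality gives $\Delta\le C\eta\ell$ throughout. For small $\eta$, this also preserves the alignment used in the estimate.

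**Phase 3: after $t_2$.** All sides are now at most $r_*+C\eta\ell$. By (3), every side strictly decreases, at rate at least $2V/3$ until it reaches $r_*$. After a further time $C\eta\ell$, all sides are below $r_*$. The robots have moved only $C\eta\ell$ in this phase, so they are still $C\eta$-aligned and $C\eta$-inward. Finally, $\bar r\le\ell\le\eta$. For small $\eta$, these are the hypotheses of Theorem 2. ∎

### A.6 Proof of Lemma 6

Let $\mathbb P_M$ be the law of the $M$-robot task. Let $Z_M$ be the probability that independent uniform data for $M$ robots are admissible. Since $ND^2\le c_q$, we have $Z_M/2\le Z_{M+1}\le Z_M$ for $M\le2N+q$. We claim that, for $M\le2N$ and integers $y\ge0$,
$$(y+1)\,\mathbb P_{M+q}(X=y+1)\ \ge\ \tfrac12(M+1)\cdots(M+q)\,\pi_0\,\mathbb P_M(X=y).\tag{16}$$

Fix an admissible $M$-robot task with $y$ seeds. Fix the relative data of $q$ new robots as in $\mathcal S$, and run the two groups separately. The relative path of an old and a new robot has length at most $2T$. So the translations of the new group that bring these two within $a$, or their goals within $D$, have area at most $\pi a^2+4aT+\pi D^2$. For small $c_q$, the $qM$ pairs together exclude at most half of $B(0,V)$.

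For every remaining translation, the combined task is admissible. By Lemma 1(d), its motion on $[0,T]$ is the union of the two separate motions. Old tuples keep their status, the new group is one seed, and no mixed tuple is a seed. So $X=y+1$. Counting tasks with one marked seed, and using exchangeability and $Z_{M+q}\le Z_M$, proves (16).

Apply (16) $j$ times, starting from $M=N$. For $y\le j$,
$$\mathbb P_N(X=y)\le(2j/\mu)^j\,\mathbb P_{N+qj}(X=y+j).$$
Summing over $y\le j$ gives $\mathbb P_N(X\le j)\le3^{-j}$.

For the second claim, take $M=N-q$ in (16), divide by $y+1$, and sum. Jensen's inequality gives
$$\mathbb P_N(X\ge1)\ge\frac{q^{-q}\mu}{1+\mathbb E_MX}.$$
If $M<q$, then $\mathbb E_MX=0$. Otherwise $\mathbb E_MX\le M^q\pi_0Z_{M-q}/Z_M\le2^{q+1}\mu$. ∎

### A.7 Proof of Theorem 3

Choose $q\ge12$ with $\theta<\pi/2-2\pi/q$. Constants may now depend on $q$. Fix a small $\eta>0$, and then a much smaller $\rho_0$. Note that $D\le\sqrt{\rho_0}$.

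Let $y_1,\dots,y_q$ be the vertices of a regular polygon of side $(1+3\eta)D$, and let $\mathbf e_i$ now denote its inward unit bisectors. Use the pattern with $T=0$, $a=qD$ and
$$|x_{1i}-(y_i-y_1)|\le\eta D,\qquad|v_i-V\mathbf e_i|\le\eta.$$
Here $Na^2=q^2\rho$ and $\mu\ge cN^qD^{2q-2}=c\rho^{q-1}N$. Lemma 6 gives $cN$ seeds with the stated probability. Since $T=0$, the seeds depend only on the task. It remains to show that each is trapped.

Consider the times up to which every robot of a seed has traveled at most $\sqrt\eta D$. No outsider starts inside the ring. None can enter it, because every point of a side is less than $D$ from a ring robot.

Fix a ring robot $i$, and let $n_\pm$ point to its two neighbors. Each makes the angle $\pi/2-\pi/q+O(\sqrt\eta)$ with $\mathbf e_i$. Let $\mathcal K$ be the cone they span. We claim that $u_i\in\mathcal K$.

If $\hat u_i=0$, then $u_i=0$. Otherwise $\hat u_i$ is a combination of $n_+$ and $n_-$ with positive, comparable coefficients. We also have $\langle u_i,\hat u_i\rangle\ge0$ and $\langle u_i,n_\pm\rangle\le C\sqrt\eta D/\lambda$. Together these give $|u_i|\le C\sqrt\eta D/\lambda$. Any active constraint $j$ therefore has $r_{ij}\le(1+C\sqrt\eta)D$. This excludes non-neighboring ring robots.

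An active outsider $j$ is more than $D$ from both neighbors. So $n_{ij}$ makes an angle of at least $\pi/3-O(\sqrt\eta)$ with each of $n_\pm$. If $n_{ij}$ lay in $\mathcal K$, it would be within $\pi/6$ of $\mathbf e_i$, which would put $j$ inside the ring. Hence $n_{ij}$ is at least $2\pi/3$ from $\mathbf e_i$, and $-n_{ij}\in\mathcal K$.

The KKT stationarity condition now reads
$$u_i=U-\mu_+n_+-\mu_-n_-,\qquad U\in\mathcal K,\quad\mu_\pm\ge0.$$
Write $u_i=b_+n_++b_-n_-$, and put $\omega=-\langle n_+,n_-\rangle\in(0,1)$. For each sign, an inactive constraint gives $b_\pm\ge0$, and an active one gives $b_\pm\ge\omega b_\mp$. In every combination, both coefficients are nonnegative. This proves the claim.

It follows that $\langle u_i,n_++n_-\rangle=(1-\omega)(b_++b_-)\ge c|u_i|$, with $c$ independent of $\eta$ and $\lambda$. The perimeter $P$ of the ring thus satisfies
$$\dot P\le-c\sum_i|u_i|.$$
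Since $P\ge qD$ and $P(0)\le q(1+5\eta)D$, the total travel is at most $C\eta D<\sqrt\eta D$. The assumed bound therefore holds forever. Each ring robot stays within $D$ of its start and at least $V/2$ from its goal. ∎
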